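# On the value of data in PAC-Bayes priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC-Bayes prior may be built from part of the training sample if that part is left out of the empirical risk. Dziugaite, Hsu, Gharbieh, Arpino and Roy characterized when such a prior beats every data-independent prior, for linear bounds in expectation, and gave one example. We optimize instead over all valid monotone bounds in the empirical risk and the KL divergence, and determine how large the gain can be. For interpolating learning rules, we give an exact criterion for a gain. For arbitrary rules and splits, we prove a limit on the gain that is attained up to $O(1/n)$, and attained exactly when all data-independent bounds are vacuous. For permutation-invariant rules, data can reduce a bound $v\gg 1/n$ to $(2+o(1))\sqrt{v\log(1/\delta)/n}$ and no further, although linear bounds show no gain at all. When the empirical risk has a positive limit, the sharp rate has order $n^{-1/3}$.

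## 1. INTRODUCTION

We study how tightly PAC-Bayes bounds can certify the risk of a given learning rule. These bounds charge for the Kullback–Leibler (KL) divergence between the learned posterior and a prior. Langford and Blum (2003) observed that the expected divergence is smallest when the prior is the expected posterior. One can also let the prior see $m$ of the $n$ training points and evaluate the bound on the other $k=n-m$ (Ambroladze et al., 2007).

Dziugaite et al. (2021), henceforth DHGAR, showed that the second option can be better even when the data distribution is known. Their Proposition 3.1 gives a necessary and sufficient condition for this, in terms of mutual information. Their Lemma 3.3 gives a rule with decreasing step sizes for which, at $n=100$ and $\delta=0.05$, the expected bound falls from at least about $1.1$ to at most about $0.15$. Both results concern expectations of linear bounds. DHGAR leave nonlinear bounds and tail probabilities for future work.

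The restriction to linear bounds matters. The data-independent bound in their example is no longer vacuous if one uses Catoni's inequality. Conversely, their criterion never favors data for a permutation-invariant rule with unrestricted priors and finite mutual information. We show that such rules can nevertheless gain enormously.

Our main result, Theorem 3.3, determines the largest possible gain when both the prior and the form of the bound are optimized. It covers every learning rule and every distribution of the split. In the vacuous case it determines the best possible *distribution* of the bound, and hence all its quantiles. For example, suppose that $n=100$, $\delta=0.05$, and every data-independent bound is vacuous. The smallest achievable expected bound is then $0.030$ among all rules and $0.303$ among permutation-invariant rules, to three decimals. The main tool is a high-probability comparison between data-dependent priors and their mean, valid for all posteriors at once.

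Several other results are close to ours. Harutyunyan et al. (2021, Proposition 1) prove a Han-type inequality for mutual information. It implies that uniformly random splits cannot improve linear bounds in expectation, but it does not control truncated divergences or tails. Foong et al. (2021) find limits on the bounds obtainable from one generic PAC-Bayes theorem, whereas our lower bounds do not depend on how a bound is proved. Lotfi et al. (2022) and Picard-Weibel et al. (2025) compare data-dependent priors with test set bounds, and the latter show that a tight bound needs enough prior mass on good predictors.

Our symmetric example is a threshold learner. Thresholds are known to defeat data-independent priors (Bassily et al., 2018; Livni and Moran, 2020). They are also known to yield to priors on a supersample (Grünwald et al., 2021) and to stable compression (Bousquet et al., 2020), from which we take the idea for the example's prior. What is new here, to our knowledge, is the converse: no permutation-invariant rule separates the two kinds of prior by more.

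## 2. PRELIMINARIES

Fix $\delta\in(0,1)$ and put $\lambda=\log(1/\delta)$. A *problem* consists of a distribution $\mathcal D$ on a space $Z$, a standard Borel space $\mathcal H$ of hypotheses, a measurable loss $\ell:\mathcal H\times Z\to[0,1]$, and a *rule*. A rule is a probability kernel $S\mapsto Q(S)$ from $Z^n$ to $\mathcal H$. For a distribution $Q$ on $\mathcal H$, write $L_{\mathcal D}(Q)$ for its risk and $L_T(Q)$ for its average loss on a sample $T$. Throughout, $S=(z_1,\dots,z_n)\sim\mathcal D^n$ and
$$R=\mathbb E\,L_S(Q(S)).$$
The rule is *interpolating* if $R=0$. It is *symmetric* if $Q(S)$ is unchanged by permuting $S$.

A *PAC-Bayes bound for $k$ points* is a Borel function $B:[0,1]\times[0,\infty]\to[0,1]$, nondecreasing in each argument, with the following property. For every $Z,\mathcal D,\mathcal H,\ell$ and every prior $P$, with probability at least $1-\delta$ over $T\sim\mathcal D^k$,
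$$L_{\mathcal D}(Q)\le B\big(L_T(Q),\mathrm{KL}(Q\|P)\big)\quad\text{for all }Q.$$
After truncation at one, the usual square-root and kl bounds have this form. So does the linear bound studied by DHGAR,
$$\Psi_\beta(Q,P;T)=\frac{L_T(Q)}{\beta}+\frac{\mathrm{KL}(Q\|P)+\lambda}{2\beta(1-\beta)|T|},\qquad \beta\in(0,1).$$

**Theorem 2.1** (Catoni, 2007, Theorem 1.2.6; for losses in $[0,1]$, see Foong et al., 2021). *For every $\gamma>0$, the following is a PAC-Bayes bound for $k$ points:*
$$C_\gamma(q,K)=\min\Big\{1,\ \frac{1-e^{-\gamma q-(K+\lambda)/k}}{1-e^{-\gamma}}\Big\}.$$

Put $C_\infty(0,K)=1-e^{-(K+\lambda)/k}$, and $C_\infty(q,K)=1$ for $q>0$. This is also a PAC-Bayes bound. Indeed, its failure event is the increasing union, as $\gamma\to\infty$, of the events that $C_\gamma$ fails for a posterior of empirical risk zero.

A *split* is a possibly random set $J\subset[n]$, independent of $S$, of fixed size $m<n$. Put
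$$k=n-m,\qquad T=S\setminus S_J,\qquad p=\min_{i\in[n]}\mathbb P(i\notin J).$$
Thus $p=k/n$ for a uniformly random split, and $p=0$ for a fixed nonempty one. A *data-dependent prior* assigns a kernel $S_J\mapsto P_J(S_J)$ to each value of $J$. Write $K_J=\mathrm{KL}(Q(S)\|P_J(S_J))$. The best expected bound for the split is
$$V_J=\inf_{B,\,P}\ \mathbb E\,B\big(L_T(Q(S)),K_J\big).$$
The expectation is over $S$ and $J$. The infimum is over all PAC-Bayes bounds for $k$ points and all data-dependent priors, both chosen with knowledge of the problem. In particular, $V_\emptyset$ is the best expected bound with a data-independent prior. The rule always uses all $n$ points.

We will also use the following generalization of Hölder's inequality.

**Theorem 2.2** (Finner, 1992). *Let $z_1,\dots,z_n$ be independent. For each $A$ in a family of nonempty subsets of $[n]$, let $f_A\ge0$ be an integrable function of $(z_i)_{i\in A}$ and let $\theta_A>0$. If $\sum_{A\ni i}\theta_A\le1$ for every $i$, then*
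$$\mathbb E\prod_A f_A^{\theta_A}\le\prod_A(\mathbb E f_A)^{\theta_A}.$$

## 3. OPTIMAL DATA-DEPENDENT PRIORS

We begin with a constraint that follows from validity alone. All proofs are in the appendices.

**Lemma 3.1.** *Every PAC-Bayes bound for $k$ points satisfies*
$$B(q,K)\ge1-(1-q)\,e^{-(K+\lambda)/k}.$$
*In particular, $B(q,K)\ge q$, $B(q,\infty)=1$, and $C_\infty$ is optimal at $q=0$.*

For a nonempty family $\mathcal F$ of distributions on $\mathcal H$, define $V_J^{\mathcal F}$ like $V_J$, using only priors with values in $\mathcal F$. Taking the supremum over the same priors, let
$$\tilde I_J=-k\log\sup_P\mathbb E\,e^{-K_J/k}.$$

**Proposition 3.2.** *For every interpolating rule and every split,*
$$V_J^{\mathcal F}=1-e^{-(\tilde I_J+\lambda)/k}.$$
*Consequently, if $\tilde I_\emptyset<\infty$, then $V_J^{\mathcal F}\le V_\emptyset^{\mathcal F}$ if and only if*
$$\frac{\tilde I_\emptyset}{n}-\frac{\tilde I_J}{k}\ \ge\ \frac{\lambda}{n}\cdot\frac mk.$$

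For interpolating rules, the criterion of DHGAR is the same inequality with $\inf_P\mathbb EK_J$ in place of $\tilde I_J$. By Jensen's inequality, $\tilde I_J$ is the smaller quantity. It discounts rare samples with very large divergence, because on those samples a bound can do no worse than one.

Our main theorem says how large the gain can be. Its lower bounds do not assume interpolation.

**Theorem 3.3.** *Fix $n$ and a split $J$.*

*(a) For every problem, with $G=(\sqrt{V_\emptyset}-\sqrt R)^2$,*
$$V_J\ \ge\ 1-\delta^{1/k}(1-pG)-\frac{2+p\lambda}{n}.$$

*(b) Suppose $V_\emptyset=1$. For every bound and every data-dependent prior, $B(L_T(Q(S)),K_J)$ is always at least $1-\delta^{1/k}$, and it equals $1$ with probability at least $p$. Hence*
$$V_J\ge1-\delta^{1/k}(1-p).$$

*(c) For every $v\in[0,1]$, there is a problem with an interpolating rule such that*
$$V_\emptyset=1-\delta^{1/n}(1-v)\ge v,\qquad V_J=1-\delta^{1/k}(1-pv).$$
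*When $v=1$, some bound and prior give the value $1$ with probability $p$ and the value $1-\delta^{1/k}$ otherwise.*

*(d) Within the class of symmetric rules, (a), (b) and (c) hold with $k/n$ in place of $p$, whatever the distribution of $J$.*

For interpolating rules $G=V_\emptyset$, so (a) and (c) agree to within $(2+\lambda)/n$. To interpret the theorem, approximate the value in (c) by
$$\frac{\lambda}{k}+pv.$$
The first term is the cost of estimating the risk from $k$ points. The second says that a fraction $p$ of the data-independent bound survives, however the prior uses its data.

Two classical rules attain these limits.

**Example 3.4.** In both problems, the labels $y$ are uniform on $\{\pm1\}$ and independent of $\xi$.

*The perceptron.* Let $x=y(1,\xi)\in\mathbb R^2$, where $\xi=0$ with probability $1-v$ and otherwise $\xi$ is uniform on $(0,1)$. Use the loss $\mathbf 1\{y\langle w,x\rangle\le0\}$. Start the perceptron at zero and present example $i$ first. The first update gives $W=(1,\xi_i)$, and no further mistake occurs. Let $Q(S)$ be the point mass at $W$.

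*The maximum-margin rule.* Let $x=y/\xi\in\mathbb R$, where $\xi=1$ with probability $(1-v)^{1/n}$ and otherwise $\xi$ is uniform on $(1,2)$. Use the margin loss $\mathbf 1\{ywx<1\}$. The least-norm weight with no empirical loss is $W=\max_i\xi_i$. Let $Q(S)$ be the point mass at $W$. This rule is symmetric. ◁

**Lemma 3.5.** *For every split, both rules satisfy $V_J=1-\delta^{1/k}(1-h)$, where $h=v\,\mathbb P(i\notin J)$ for the perceptron and $h=vk/n$ for the maximum-margin rule. The optimum is attained by a bound that equals $1$ with probability $h$ and $1-\delta^{1/k}$ otherwise.*

Take $n=100$, $\delta=0.05$ and $V_\emptyset=1$. The optimum over all rules and splits is $1-\delta^{1/99}\approx0.030$. The optimum over symmetric rules is
$$\min_k\big\{1-\delta^{1/k}(1-k/100)\big\}\approx0.303,$$
attained at $k=16$.

Part (b) also settles the tail question in the vacuous case. For a symmetric rule, a bound that is nonvacuous with probability at least $1-\eta$ needs $k\le\eta n$. For $1/n\le\eta<1$, the best value achievable with that probability is therefore exactly $1-\delta^{1/\lfloor\eta n\rfloor}$.

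## 4. RATES FOR SYMMETRIC RULES

The example of DHGAR depends on early points having more influence than late ones. A symmetric rule has no distinguished indices, and the only choice left in the split is its size. In this section $\delta$ is fixed and $n\to\infty$.

**Corollary 4.1.** *Let $v_n\in(0,1]$ with $nv_n\to\infty$. The infimum of $V_J$, over all splits and all problems with a symmetric rule and $V_\emptyset\ge v_n$, is*
$$(2+o(1))\sqrt{\frac{v_n\log(1/\delta)}{n}}.$$

The rate is attained with $k\sim\sqrt{\lambda n/v_n}$, so the prior sees almost all of the sample.

When the empirical risk stays positive, the natural quantity is the excess $V_J-R$. Estimation is then more costly, and the exponent changes. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.2.** *Let $\delta<1/2$, $\zeta=\Phi^{-1}(1-\delta)$ and $r\in(0,1)$. Consider a sequence of problems with symmetric rules such that $V_\emptyset=1$ and $L_S(Q(S))\to r$ in probability. Then*
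$$\inf_J V_J-R\ \ge\ (3+o(1))\Big(\frac{\zeta^2\,r(1-r)^2}{4n}\Big)^{1/3},$$
*and equality holds for some such sequence.*

## 5. COMPARISON WITH THE MEAN PRIOR

To prove the lower bounds, we turn a good data-dependent prior into a good data-independent one. We use its mean,
$$\bar P=\mathbb E\,P_J(S_J).$$
Write $\mathbb E_J$ for the average over $J$ with $S$ fixed. For any distribution $Q$ on $\mathcal H$, put
$$K(Q)=\mathrm{KL}(Q\|\bar P),\qquad K_J(Q)=\mathrm{KL}(Q\|P_J(S_J)).$$
We use the convention $0\cdot\infty=0$.

**Lemma 5.1.** *For every split and data-dependent prior, there are nonnegative functions $Y,Y'$ of $S$ with $\mathbb P(Y>y)\le e^{-y}$ and $\mathbb P(Y'>y)\le e^{-y}$ for all $y\ge0$, such that the following hold almost surely.*

*(i) For all $Q$,*
$$pK(Q)\le\mathbb E_JK_J(Q)+(1-p)Y.$$

*(ii) For all $Q$, and all bounded, concave, nondecreasing $\varphi$ on $[0,\infty)$ with $0\le\varphi(x)\le x$, extended to $\infty$ by continuity,*
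$$p\,\varphi(K(Q))\le\mathbb E_J\,\varphi(K_J(Q))+\log2+Y'.$$

Part (i) is a pointwise relative of the inequalities of Han and Shearer. The duality between such inequalities and those of Finner's type is well known (see Liu et al., 2017). Part (ii) is the statement needed for nonlinear bounds. It shows that the divergence cannot be concentrated on a few splits where truncation would remove it.

Part (i) has a direct consequence for linear bounds.

**Corollary 5.2.** *With probability at least $1-\delta$ over $S$, for all $Q$ and all $\beta\in(0,1)$,*
$$\mathbb E_J\,\Psi_\beta\big(Q,P_J(S_J);S\setminus S_J\big)\ \ge\ \frac{pn}{k}\,\Psi_\beta(Q,\bar P;S).$$

If all points are held out equally often, as in cross-validation, then $pn/k=1$. The single prior $\bar P$ then does at least as well as the averaged linear bound, simultaneously for every posterior.

## Appendix A. Proofs of Lemma 3.1 and Proposition 3.2

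Hypotheses with independent errors are a familiar way to show that Occam bounds are nearly tight (Langford, 2002). We add a point on which every hypothesis errs, which makes the dependence on $\delta$ exact.

Let $K<\infty$, $\theta=e^{-K/k}$, $a\in(\delta^{1/k},1)$ and $N\in\mathbb N$. Take $Z=\{0,1,\dots,N\}$, with $\mathcal D(0)=1-a$ and $\mathcal D(j)=a/N$ for $j\ge1$. Let $\mathcal H=\{0,1\}^N$, and let $P$ have independent Bernoulli$(\theta)$ coordinates. Set
$$\ell(w,0)=1,\qquad \ell(w,j)=1-(1-q)w_j\quad(j\ge1).$$

A sample of size $k$ avoids $0$ with probability $a^k>\delta$. Hence the bound holds for all posteriors on at least one sample $T$ that avoids $0$. Let $Q$ be $P$ conditioned on $w_j=1$ for every $j$ in $T$. At most $k$ coordinates are conditioned, so
$$L_T(Q)=q,\qquad \mathrm{KL}(Q\|P)\le K,\qquad L_{\mathcal D}(Q)\ge1-a(1-q)(\theta+k/N).$$
By monotonicity, $B(q,K)$ is at least the last expression. Let $N\to\infty$ and $a\downarrow\delta^{1/k}$. The case $K=\infty$ follows by monotonicity. This proves Lemma 3.1.

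For an interpolating rule, $L_T(Q(S))=0$ almost surely, so $C_\infty$ is an optimal bound for every prior. Therefore
$$V_J^{\mathcal F}=1-\delta^{1/k}\sup_P\mathbb E\,e^{-K_J/k}=1-e^{-(\tilde I_J+\lambda)/k}.\tag{1}$$
The criterion is a rearrangement of $(\tilde I_J+\lambda)/k\le(\tilde I_\emptyset+\lambda)/n$. ∎

## Appendix B. Proofs of Lemma 5.1 and Corollary 5.2

The lemma is trivial if $p=0$. If $p=1$, then $J=\emptyset$ and $K_J=K$. Assume therefore that $\alpha=1-p\in(0,1)$. Below, $A$ ranges over the sets with $\rho_A=\mathbb P(J=A)>0$. These sets are nonempty.

**Part (i) for finite $\mathcal H$.** Let $\mathcal H_+$ be the support of $\bar P$. Almost surely, every $P_A(S_A)$ is supported in $\mathcal H_+$, and we work on this event. For $w\in\mathcal H_+$, put
$$f_A(w)=\frac{P_A(S_A)(w)}{\bar P(w)},\qquad g(w)=\prod_Af_A(w)^{\rho_A/\alpha},\qquad M=\sum_{w\in\mathcal H_+}\bar P(w)g(w).$$
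For each $i$, we have $\sum_{A\ni i}\rho_A/\alpha=\mathbb P(i\in J)/\alpha\le1$. Theorem 2.2, the weighted AM–GM inequality and the definition of $\bar P$ give
$$\mathbb E\,g(w)\le\prod_A\big(\mathbb Ef_A(w)\big)^{\rho_A/\alpha}\le\Big(\sum_A\rho_A\,\mathbb Ef_A(w)\Big)^{1/\alpha}=1.$$
Thus $\mathbb EM\le1$. By Markov's inequality, $Y=\max\{0,\log M\}$ has the required tail.

Fix $Q$ and suppress it from the notation. If some $K_A$ is infinite, (i) is trivial. Otherwise $Q$ is supported in $\mathcal H_+$, so $K<\infty$ and $K-K_A=\mathbb E_{w\sim Q}\log f_A(w)$. By Jensen's inequality,
$$\frac{K-\mathbb E_JK_J}{\alpha}-K=\mathbb E_{w\sim Q}\log\frac{\bar P(w)g(w)}{Q(w)}\le\log M\le Y.$$
Multiplying by $\alpha$ gives (i).

**Part (ii) for finite $\mathcal H$.** The case $K=0$ is trivial. If $K=\infty$, then $Q$ puts mass outside $\mathcal H_+$, so every $K_A$ is infinite and (ii) holds.

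For the remaining case, consider the priors $P'_A=\frac12(P_A+\bar P)$. Their mean is again $\bar P$, and
$$\mathrm{KL}(Q\|P'_A(S_A))\le\min\{K_A,K\}+\log2.$$
Applying (i) to these priors produces a variable $Y'$, with the required tail and not depending on $Q$, such that
$$pK\le\mathbb E_J\min\{K_J,K\}+\log2+Y'.\tag{2}$$
Multiply (2) by $\varphi(K)/K\in[0,1]$. Since $\varphi$ is concave and nondecreasing with $\varphi(0)=0$,
$$\frac{\varphi(K)}{K}\min\{K_J,K\}\le\varphi(\min\{K_J,K\})\le\varphi(K_J).$$
This gives (ii).

**General $\mathcal H$.** Choose an increasing sequence of finite $\sigma$-algebras that generates the Borel sets. Let $K^{(l)}$ and $K_J^{(l)}$ be the divergences between the restrictions to the $l$-th one. Along such a sequence, KL divergence increases to its unrestricted value, finite or not (van Erven and Harremoës, 2014). So $K^{(l)}\uparrow K$ and $K_J^{(l)}\le K_J$.

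Restriction commutes with taking the mean prior. The finite case therefore gives $Y_l,Y_l'$ such that, almost surely, for all $l$, $Q$ and $\varphi$,
$$pK^{(l)}\le\mathbb E_JK_J+\alpha Y_l,\qquad p\,\varphi(K^{(l)})\le\mathbb E_J\varphi(K_J)+\log2+Y'_l.$$
Take lower limits, with $Y=\liminf_lY_l$ and $Y'=\liminf_lY'_l$. Since $\varphi$ is continuous, (i) and (ii) follow. By Fatou's lemma,
$$\mathbb P(Y>y)\le\liminf_l\mathbb P(Y_l>y)\le e^{-y},$$
and likewise for $Y'$. ∎

**Proof of Corollary 5.2.** The event $\{Y\le\lambda\}$ has probability at least $1-\delta$. On it, (i) gives $\mathbb E_JK_J(Q)+\lambda\ge p(K(Q)+\lambda)$ for all $Q$. Also,
$$k\,\mathbb E_JL_T(Q)=\sum_i\mathbb P(i\notin J)\,\mathbb E_{w\sim Q}\ell(w,z_i)\ge pn\,L_S(Q).$$
Substitute both inequalities in the definition of $\Psi_\beta$. ∎

## Appendix C. Proof of Lemma 3.5

Both rules interpolate, so (1) applies. Since $Q(S)$ is a point mass, $K_J=-\log P_J(S_J)(\{W\})$.

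Define a prediction $W_J$ from $S_J$ as follows. For the perceptron, let $W_J=(1,\xi_i)$ if $i\in J$, and $W_J=(1,0)$ otherwise. Then $\mathbb P(W\ne W_J)=v\,\mathbb P(i\notin J)=h$.

For the maximum-margin rule, let $W_J=\max(\{1\}\cup\{\xi_j:j\in J\})$. The event $W>1$ has probability $v$. Given this event, the maximizing index is almost surely unique, uniform on $[n]$, and independent of $J$. Hence $\mathbb P(W\ne W_J)=vk/n=h$.

In both problems, on $\{W\ne W_J\}$, the output is $(1,\xi_j)$ or $\xi_j$ for some $j\notin J$ whose $\xi_j$ came from the continuous part of its distribution. Given $(J,S_J)$, any prior has countably many atoms, and each such continuous draw misses them almost surely. So every prior has $K_J=\infty$ almost surely on $\{W\ne W_J\}$, and $\mathbb E\,e^{-K_J/k}\le1-h$.

The point mass at $W_J$ has $K_J=0$ on $\{W=W_J\}$, so it attains equality. With the bound $C_\infty$, it gives the stated two-point distribution. ∎

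## Appendix D. Proof of Theorem 3.3

Fix a bound $B$ for $k$ points and a data-dependent prior. Let $\bar P$ be its mean, and put $K=\mathrm{KL}(Q(S)\|\bar P)$.

**Part (a).** Let $U=\mathbb E[1-e^{-K/n}]$ and $u=U+\lambda/n$. We first show that $U$ cannot be much smaller than $G$.

Apply Theorem 2.1 with $n$ points and prior $\bar P$. The function $1-e^{-x}$ is subadditive and at most $x$, and $(1-e^{-\gamma})^{-1}\le1+1/\gamma$. Therefore
$$V_\emptyset\le\inf_{\gamma>0}(1+1/\gamma)(\gamma R+u)=(\sqrt R+\sqrt u)^2.$$
Lemma 3.1 gives $V_\emptyset\ge R$. Hence
$$U\ge G-\lambda/n.\tag{3}$$

Next, apply Lemma 5.1(ii) with $\varphi(x)=n(1-e^{-x/n})$ and take expectations. Since $\mathbb EY'\le1$ and $k\le n$,
$$\mathbb E[1-e^{-K_J/k}]\ge\mathbb E[1-e^{-K_J/n}]\ge pU-\frac{1+\log2}{n}.\tag{4}$$
Finally, Lemma 3.1 gives
$$\mathbb E\,B(L_T(Q(S)),K_J)\ge1-\delta^{1/k}+\delta^{1/k}\,\mathbb E[1-e^{-K_J/k}].$$
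Substituting (3) and (4), and using $\delta^{1/k}\le1$ in the error terms, proves (a).

**Part (b).** We claim that $K=\infty$ almost surely on $\{L_S(Q(S))<1\}$. If not, there are $q_0<1$ and $K_0<\infty$ for which $\{L_S(Q(S))\le q_0,\ K\le K_0\}$ has positive probability. Choose $\gamma$ with $\gamma(1-q_0)>(K_0+\lambda)/n$. The bound $C_\gamma$ for $n$ points is less than one on this event, and at most one elsewhere. This contradicts $V_\emptyset=1$.

Where $K=\infty$, Lemma 5.1(ii) with $\varphi(x)=\min\{x,t\}$ gives
$$p\le\mathbb E_J\min\{K_J/t,1\}+\frac{\log2+Y'}{t}.$$
Letting $t\to\infty$, we obtain
$$\mathbb P(K_J=\infty\mid S)\ge p\quad\text{almost surely on }\{L_S(Q(S))<1\}.\tag{5}$$
If instead $L_S(Q(S))=1$, then $L_T(Q(S))=1$ for every $J$. In either case, Lemma 3.1 shows that the bound equals one with conditional probability at least $p$. The same lemma shows that the bound is never below $1-\delta^{1/k}$.

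**Part (c).** Use the perceptron, with an index $i$ such that $\mathbb P(i\notin J)=p$. Apply Lemma 3.5 to $J$ and to the empty split.

**Part (d).** Fix $B$. The prior may be chosen separately for each value $A$ of $J$, so the infimum over priors equals
$$\sum_A\mathbb P(J=A)\ \inf_{P_A}\mathbb E\,B\big(L_{S\setminus S_A}(Q(S)),K_A\big).$$
For a symmetric rule, the inner infimum depends only on $|A|$. Thus $V_J$ equals its value for the uniformly random split of the same size, which has $p=k/n$. This gives (a).

The same argument, applied to the probability that the bound equals one in place of its expectation, gives (b). For (c), apply Lemma 3.5 to the maximum-margin rule. ∎

## Appendix E. Proof of Corollary 4.1

Write $v=v_n$ and $s=\sqrt{\lambda v/n}$. The assumptions give $s\to0$, $s=o(v)$ and $1/n=o(s)$.

For the upper bound, use the maximum-margin rule with $k=\lceil\sqrt{\lambda n/v}\rceil$, which is at most $n$ for large $n$. By Lemma 3.5, $V_\emptyset\ge v$ and
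$$V_J\le\lambda/k+vk/n\le2s+1/n.$$

For the lower bound, we may take $J$ uniform, as in the proof of Theorem 3.3(d). We may also assume $V_J\le3s$. Then $R=\mathbb E\,L_T(Q(S))\le V_J\le3s$, so $G\ge(1-o(1))v$. Moreover, $1-\delta^{1/k}\le V_J\le3s$, so $\lambda/k\to0$. These estimates are uniform over the problems and splits considered. Theorem 3.3(a) and AM–GM now give
$$V_J\ge(1-o(1))\Big(\frac\lambda k+\frac{vk}{n}\Big)-O(1/n)\ge(2-o(1))s.\qquad∎$$

## Appendix F. Proof of Theorem 4.2

Put $\sigma^2=r(1-r)$. We use the identity
$$\min_{x>0}\Big(\frac{b}{\sqrt x}+\frac{cx}{n}\Big)=3\Big(\frac{b^2c}{4n}\Big)^{1/3}\qquad(b,c>0),\tag{6}$$
in which the minimizer has order $n^{2/3}$.

**Lower bound.** Fix $\zeta'\in(0,\zeta)$ and let $a_k=\zeta'\sigma/\sqrt k$. We first show that, for all sufficiently small $\eta>0$ and all large $k$, every bound satisfies
$$B(q,0)\ge q+a_k\quad\text{whenever }|q-r|\le\eta.\tag{7}$$
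Consider a single hypothesis whose loss is Bernoulli with mean $\mu=q+a_k$. By the Berry–Esseen theorem, uniformly in such $q$, its empirical risk is at most $q$ with probability
$$\Phi\Big(-\frac{\zeta'\sigma}{\sqrt{\mu(1-\mu)}}\Big)+O(k^{-1/2}).$$
This exceeds $\delta$ for small $\eta$ and large $k$. The bound therefore holds on some sample with empirical risk at most $q$, and monotonicity gives (7).

Take $J$ uniform. We may assume $V_J-R=O(n^{-1/3})$. Lemma 3.1 gives $V_J-R\ge(1-\delta^{1/k})(1-R)$, and $R\to r$. Hence $k=\Omega(n^{1/3})$.

Take $\eta<1-r$. The event $E=\{|L_S(Q(S))-r|\le\eta/2\}$ has probability tending to one. Write $q_J=L_T(Q(S))$. On $E$, Hoeffding's inequality for sampling without replacement gives
$$\mathbb P(|q_J-r|>\eta\mid S)\le\tau:=2e^{-k\eta^2/2}=o(1/n).$$
By (7) and Lemma 3.1,
$$B(q_J,K_J)-q_J\ge\mathbf 1\{|q_J-r|\le\eta\}\Big(a_k+(1-r-\eta-a_k)\mathbf 1\{K_J=\infty\}\Big).$$
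For large $n$, the coefficient $1-r-\eta-a_k$ is positive. Take expectations, using $\mathbb Eq_J=R$ and applying (5) on $E$:
$$\begin{aligned}V_J-R&\ge\mathbb P(E)\Big[a_k(1-\tau)+(1-r-\eta-a_k)\Big(\frac kn-\tau\Big)\Big]\\&=(1-o(1))\Big[\frac{\zeta'\sigma}{\sqrt k}+(1-r-\eta)\frac kn\Big].\end{aligned}$$
Apply (6), then let $\eta\downarrow0$ and $\zeta'\uparrow\zeta$.

**Upper bound.** Fix $\zeta''>\zeta$ and let $\mu=r+\zeta''\sigma/\sqrt k$. Define $B(q,K)=\mu$ if $q\le r$ and $K=0$, and $B(q,K)=1$ otherwise. We check that this is a PAC-Bayes bound for large $k$.

It can fail only if $L_{\mathcal D}(P)>\mu$ and $L_T(P)\le r$. When $L_{\mathcal D}(P)>\mu$, consider
$$X(z)=\frac{\mu}{L_{\mathcal D}(P)}\,\mathbb E_{w\sim P}\ell(w,z)\in[0,1].$$
This variable has mean $\mu$ and variance $s^2\le\mu(1-\mu)$. Failure implies that its empirical mean is at most $r$.

If $s^2\le\delta(\zeta''\sigma)^2$, Chebyshev's inequality bounds the probability of this event by $\delta$. Otherwise, since $\mathbb E|X-\mu|^3\le s^2$, Berry–Esseen bounds it by
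$$\Phi\Big(-\frac{\zeta''\sigma}{\sqrt{\mu(1-\mu)}}\Big)+O(k^{-1/2}),$$
uniformly in $X$. This tends to $\Phi(-\zeta'')<\delta$, so $B$ is valid for large $k$.

Now take the maximum-margin rule with $v=1$, and replace its loss $\ell$ by $r+(1-r)\ell$. Every training loss equals $r$. The divergences are unchanged, so $V_\emptyset=1$. With the bound $B$ and the prior from Appendix C,
$$V_J-R\le\frac{\zeta''\sigma}{\sqrt k}+(1-r)\frac kn.$$
Choose $k$ by rounding the minimizer in (6), and let $\zeta''\downarrow\zeta$. ∎

## Appendix G. Frequently Asked Questions

**Does the separation depend on infinite mutual information?** No. In the maximum-margin problem with $n\ge2$, let $\xi$ be uniform on $N$ points of $(1,2)$. Each value $w$ of $W$ then has probability $\pi_w\le n/N$. By Hölder's inequality, every prior satisfies
$$\sum_w\pi_wP(\{w\})^{1/n}\le\Big(\sum_w\pi_w^{n/(n-1)}\Big)^{(n-1)/n}\le(n/N)^{1/n}.$$
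By (1), $V_\emptyset\to1$ as $N\to\infty$. On the other hand, $J$ contains a maximizing index with probability at least $m/n$, so still $V_J\le1-\delta^{1/k}(1-k/n)$.

**What if the split is selected after seeing the data?** Then Corollary 4.1 no longer applies. For the maximum-margin rule with $n$ even, build one prior from each half of the sample and apply a union bound. One half contains the maximum, so the better of the two bounds is at most $2\log(2/\delta)/n$. This is an instance of the argument of Bousquet et al. (2020). The independence of $J$ and $S$, which DHGAR also assume, is therefore necessary.

**What is not covered?** The exact criterion of Proposition 3.2 requires interpolation. Our lower bounds concern functions of the empirical risk and the KL divergence that are valid for all losses in $[0,1]$. They make no claim about bounds that use other information, such as empirical variances, privacy or a supersample.
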